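# A Short Proof for Online Optimization with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the competitive guarantee that Shi, Lin, Chung, Yue and Wierman established for Optimistic Regularized Online Balanced Descent. We bound the online cost from above and the offline cost from below using the same tangent plane of each hitting cost. The proof keeps their multiplicative constant and improves the additive term that their argument yields. Their printed additive term omits a factor and is false for some parameters. We recover it for every choice of the two tuning parameters at which it is valid.

## 1 Introduction

In Online Convex Optimization (OCO) with *structured memory*, a learner pays a hitting cost for its current action and a switching cost that couples this action to the previous $p$. The minimizer of the hitting cost is revealed only after the learner acts. Shi et al. [1] introduced this model together with the algorithm Optimistic Regularized Online Balanced Descent (Optimistic ROBD). Their main result [1, Theorem 2] gives a dimension-free competitive ratio, which leads to competitive policies for control with adversarial disturbances.

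Their proof has two layers. A $p$-step potential argument first handles a learner who sees each cost in advance. Three further lemmas then transfer that bound to the actual learner. They concern strong convexity of a partial minimum, a relaxed triangle inequality for smooth functions, and stability under translation. We know of no simpler proof in later work.

**Main contributions.** First, we prove the guarantee from first-order optimality conditions and one elementary norm inequality. The idea is to keep the linear term that appears when the estimated minimizer is replaced by the true one. This term occurs with the same coefficient in the online and offline bounds, so we need only its sign, which optimism supplies. Second, we obtain a smaller additive term and correct the printed statement. The full proof is in Appendices A and B and uses no result from [1].

## 2 Background and model

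We begin with the closest work and then fix notation. Vector norms are Euclidean and matrix norms are spectral.

### 2.1 Online convex optimization with memory

Anava et al. [2] studied regret for losses with memory. For one step of memory and strongly convex costs seen in advance, Goel et al. [3] introduced ROBD and showed that its competitive ratio is optimal. Zhang et al. [4] and He et al. [5] weaken strong convexity to quadratic growth in that setting.

Fewer results cover a learner who must act before seeing the cost. Pan et al. [6] extend the approach of [1] to longer delays and nonlinear switching costs. Their model has no estimation sets, and their main theorem gives the order of the ratio. Senapati and Vaze [7] analyze a different algorithm that uses delayed gradients.

### 2.2 OCO with structured memory

Fix matrices $C_1,\dots,C_p\in\mathbb R^{d\times d}$ and let $\alpha=\sum_i\|C_i\|$. Round $t=1,\dots,T$ has three stages.

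1. The adversary announces a convex set $\Omega_t\subseteq\mathbb R^d$ and a function $h_t:\mathbb R^d\to[0,\infty)$ minimized at $0$.
2. The learner chooses $y_t\in\mathbb R^d$.
3. The adversary reveals $v_t\in\Omega_t$, which determines the hitting cost $f_t(y)=h_t(y-v_t)$.

Each $h_t$ is $m$-strongly convex and $l$-strongly smooth, with $0<m\le l$. That is, for all $x,z$,
$$\frac m2\|z\|^2\le h_t(x+z)-h_t(x)-\langle\nabla h_t(x),z\rangle\le\frac l2\|z\|^2. \tag{1}$$

A *trajectory* is a sequence $x=(x_1,\dots,x_T)$, with norm given by $\|x\|^2=\sum_t\|x_t\|^2$. All trajectories share the same fixed initial points $x_j$, $j\le0$. Define
$$(Lx)_t=\sum_{i=1}^pC_ix_{t-i},\qquad \mathrm{cost}(x)=\sum_{t=1}^Tf_t(x_t)+\frac12\|x-Lx\|^2.$$
We write $\mathrm{cost}(ALG)=\mathrm{cost}(y)$ and $\mathrm{cost}(OPT)=\mathrm{cost}(y^*)$, where $y^*$ is a trajectory of least cost.

## 3 The guarantee for Optimistic ROBD

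### 3.1 Algorithm and main result

The algorithm maintains an *accurate sequence* $\hat y$, the actions that ROBD would take if it saw each $v_t$ in time. We write the nested minimization of [1, Algorithm 2] as an equivalent joint one.

> **Optimistic ROBD** [1], with parameter $\lambda>0$. In round $t$:
>
> 1. Set $s_t=(L\hat y)_t$ and $F_t(y,v)=h_t(y-v)+\frac\lambda2\|y-s_t\|^2$.
> 2. Let $(y_t,\tilde v_t)$ minimize $F_t$ over $\mathbb R^d\times\Omega_t$, and play $y_t$.
> 3. Once $v_t$ is known, let $\hat y_t$ minimize $F_t(\cdot,v_t)$.

As in [1], the minimum in step 2 is assumed to be attained. This is automatic when $\Omega_t$ is closed. Put
$$\rho=\frac{\lambda+m}{(1-\alpha^2)\lambda+m},\qquad D=\frac12\sum_{t=1}^T\|v_t-\tilde v_t\|^2.$$

**Theorem 1 (Main result).** *Let $\lambda,\eta>0$ satisfy $(1-\alpha^2)\lambda+m>0$ and $1+\eta\ge\lambda$. Then Optimistic ROBD satisfies $\mathrm{cost}(ALG)\le K_1\,\mathrm{cost}(OPT)+K_2$, where*
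$$K_1=(1+\eta)\max\Big\{\frac1\lambda,\rho\Big\},\qquad K_2=(1+\eta)\Big(\frac l{1+\eta}+\frac{\alpha^2}\eta-\frac m{\lambda+m}\Big)D.$$

Appendix B contains the proof. The choice $\eta=(1+\lambda/m)(l+\alpha^2)$ is admissible because $l\ge m$, and it makes $K_2\le0$. Hence, for arbitrary estimation sets, the competitive ratio is at most
$$\Big(1+\Big(1+\frac\lambda m\Big)(l+\alpha^2)\Big)\max\Big\{\frac1\lambda,\rho\Big\}. \tag{2}$$

### 3.2 Comparison with the original statement

Theorem 2 of [1] has the same $K_1$. Its additive term is printed as $\lambda\beta D$, where
$$\beta=\frac l{1+\eta-\lambda}+\frac{4\alpha^2}\eta-\frac m{\lambda+m}.$$
Its proof uses the conditions $(1-\alpha^2)\lambda+m>0$ and $1+\eta>\lambda$, which the statement leaves implicit. Near the end of that proof [1, Appendix E], an inequality is multiplied by $(1+\eta)/\lambda$, but the factor is not applied to the last term. The additive term actually established there is $(1+\eta)\beta D$.

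**Proposition 2.** *Consider instances with $(1-\alpha^2)\lambda+m>0$.*

*(a) If $1+\eta>\lambda$, then $K_2\le(1+\eta)\beta D$.*

*(b) If $1+\eta>\lambda$, and either $\beta\le0$ or $1+\eta\le2\lambda$, then $K_2\le\lambda\beta D$.*

*(c) If $1+\eta<\lambda$ or $1+\eta>2\lambda$, then for any $C_1,\dots,C_p$ there is a one-round instance, with $m=l$ large, on which $\mathrm{cost}(ALG)>K_1\,\mathrm{cost}(OPT)+\lambda\beta D$.*

Thus Theorem 1 implies the corrected theorem throughout its range. It also implies the printed theorem for every pair $(\lambda,\eta)$ at which that theorem is true. The competitive ratio in [1] is derived from the case $\beta\le0$, so it is unaffected. Appendix C proves the proposition and shows that the condition $(1-\alpha^2)\lambda+m>0$ cannot be omitted.

### 3.3 Comparison with the original proof

Take the tangent plane of $h_t$ at the anticipated point $y_t-\tilde v_t$, and let $\tau_t$ be its value at the realized point $y_t-v_t$. Smoothness bounds the learner's hitting cost from above in terms of $\tau_t$. Strong convexity bounds $F_t(\hat y_t,v_t)$ from below in terms of the same $\tau_t$. Optimism gives $\tau_t\ge0$. The table shows what becomes of each part of the original proof.

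| Ingredient in [1] | Replacement |
|---|---|
| Strong convexity of $v\mapsto\min_yF_t(y,v)$ (Lemma 3) | The lower bound in (1) and completing a square |
| Relaxed triangle inequality for smooth functions, with a gradient estimate and a second free parameter (Lemma 4) | Not needed, since the linear term stays in $\tau_t$ |
| Translation estimate with constant 2 (Lemma 5) | One use of monotonicity of $\nabla h_t$, with constant 1 |
| A $p$-step potential (Appendix C) and a separate memory estimate (Appendix E) | One norm inequality, used twice |

Several ingredients are inherited. The passage through $\hat y$ is from [1], and the comparison of $\hat y_t$ with $y_t^*$ by strong convexity is from [3, 1]. The monotonicity step is the classical argument that proximal maps are firmly nonexpansive (see Moreau [8]). Our bound on $L$ is Young's convolution inequality, a summed form of the Jensen estimates in [1]. Finally, setting $\lambda=0$ in $K_2$ gives the additive term that [1, Appendix F] obtains separately for that limiting case.

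## 4 Application to competitive online control

Shi et al. [1, Theorem 3] reduce their Input-Disturbed Squared Regulators to the model of Section 2.2, preserving the online and offline costs. In their notation, the resulting instance has $m=q_{\min}$ and $l=q_{\max}$, and $\Omega_t$ is a translate of $-W_t$, where $W_t$ is the announced set of disturbances.

The controller therefore has competitive ratio at most (2). If $W_t$ has diameter at most $\epsilon_t$, then Theorem 1 with $\eta=1+\lambda$ also gives
$$\mathrm{cost}(ALG)\le(2+\lambda)\max\Big\{\frac1\lambda,\rho\Big\}\mathrm{cost}(OPT)+\frac{q_{\max}+2\alpha^2}2\sum_t\epsilon_t^2.$$
This can replace [1, Corollary 1], which inherits the omitted factor.

## 5 Concluding remarks

The proof uses only two properties of the memory: $(Lx)_t$ depends on earlier actions alone, and $\|Lx-Lz\|\le\alpha\|x-z\|$. Theorem 1 therefore holds for every map $L$ with these properties, including nonlinear maps and maps with unbounded memory. A natural next question is whether the same tangent-plane comparison shortens the analysis of multi-round delay in [6].

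## Appendix A. Preliminaries

The following inequality gives the price of measuring switching costs against another trajectory's past.

**Lemma 3.** *Suppose $a\ge1$, $b\ge\alpha^2$ and $(a-1)(b-\alpha^2)=\alpha^2$. For all trajectories $w,x,z$,*
$$\|w-Lx\|^2\le a\|w-Lz\|^2+b\|x-z\|^2.$$

*Proof.* The initial points of $x$ and $z$ agree, so the sequence $\big(C_i(x_{t-i}-z_{t-i})\big)_{t=1}^T$ has norm at most $\|C_i\|\,\|x-z\|$. Summing over $i$ gives $\|Lx-Lz\|\le\alpha\|x-z\|$. With $P=\|w-Lz\|$ and $Q=\|x-z\|$, we get $\|w-Lx\|^2\le P^2+2\alpha PQ+\alpha^2Q^2$. By AM–GM, $2\alpha PQ\le(a-1)P^2+(b-\alpha^2)Q^2$. ∎

## Appendix B. Proof of Theorem 1

We compare both costs with a single sum $S$. Write
$$u_t=y_t-s_t,\qquad e_t=\hat y_t-y_t,\qquad\delta_t=v_t-\tilde v_t.$$

**Optimality conditions.** The first-order conditions for $y_t$, $\hat y_t$ and $\tilde v_t$ give
$$\nabla h_t(y_t-\tilde v_t)=-\lambda u_t,\qquad\nabla h_t(\hat y_t-v_t)=-\lambda(u_t+e_t),\qquad\langle u_t,\delta_t\rangle\ge0.$$
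For the last one, note that $\lambda\langle u_t,\delta_t\rangle$ is the derivative of $F_t(y_t,\cdot)$ at $\tilde v_t$ along the segment to $v_t$, and this segment lies in $\Omega_t$.

The two gradients differ by $-\lambda e_t$, and their arguments differ by $e_t-\delta_t$. Monotonicity of $\nabla h_t$ gives $\|e_t\|^2\le\langle e_t,\delta_t\rangle$. Hence $\|e_t\|\le\|\delta_t\|$, and so $\frac12\|e\|^2\le D$.

Define
$$\tau_t=h_t(y_t-\tilde v_t)+\lambda\langle u_t,\delta_t\rangle\ge0,\qquad S=\sum_t\tau_t+\frac\lambda2\|u\|^2.$$

**The online cost.** The upper bound in (1), at $y_t-\tilde v_t$ with increment $-\delta_t$, reads $f_t(y_t)\le\tau_t+\frac l2\|\delta_t\|^2$. Lemma 3 with $(w,x,z)=(y,y,\hat y)$, $a=1+\eta$ and $b=(1+\eta)\alpha^2/\eta$ gives
$$\|y-Ly\|^2\le(1+\eta)\Big(\|u\|^2+\frac{\alpha^2}\eta\|e\|^2\Big).$$
Add the hitting and switching costs. Since $\tau_t\ge0$ and $1+\eta\ge\lambda$, we have $\tau_t\le\frac{1+\eta}\lambda\tau_t$, and therefore
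$$\frac{\mathrm{cost}(ALG)}{1+\eta}\le\frac S\lambda+\Big(\frac l{1+\eta}+\frac{\alpha^2}\eta\Big)D. \tag{3}$$

**The offline cost.** The lower bound in (1), at the same point with increment $e_t-\delta_t$, gives
$$\begin{aligned}
F_t(\hat y_t,v_t)&\ge\tau_t-\lambda\langle u_t,e_t\rangle+\frac m2\|e_t-\delta_t\|^2+\frac\lambda2\|u_t+e_t\|^2\\
&=\tau_t+\frac\lambda2\|u_t\|^2+\frac{\lambda m}{2(\lambda+m)}\|\delta_t\|^2+\frac{\lambda+m}2\Big\|e_t-\frac{m\,\delta_t}{\lambda+m}\Big\|^2.
\end{aligned}$$
On the other hand, $\hat y_t$ minimizes the $(\lambda+m)$-strongly convex function $F_t(\cdot,v_t)$, so
$$F_t(\hat y_t,v_t)\le F_t(y_t^*,v_t)-\frac{\lambda+m}2\|y_t^*-\hat y_t\|^2.$$
Drop the last square in the lower bound, combine the two bounds, sum over $t$ and divide by $\lambda$:
$$\frac S\lambda+\frac m{\lambda+m}D\le\frac1\lambda\sum_tf_t(y_t^*)+\frac12\Big[\|y^*-L\hat y\|^2-\frac{\lambda+m}\lambda\|y^*-\hat y\|^2\Big].$$
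Apply Lemma 3 with $(w,x,z)=(y^*,\hat y,y^*)$, $b=(\lambda+m)/\lambda$ and $a=b/(b-\alpha^2)=\rho$. Here $b>\alpha^2$ by hypothesis. The bracket is then at most $\rho\|y^*-Ly^*\|^2$, so
$$\frac S\lambda+\frac m{\lambda+m}D\le\max\Big\{\frac1\lambda,\rho\Big\}\mathrm{cost}(OPT). \tag{4}$$
Eliminating $S$ between (3) and (4) proves the theorem. ∎

## Appendix C. Proof of Proposition 2

(a) Use $l/(1+\eta)\le l/(1+\eta-\lambda)$ and $\alpha^2\le4\alpha^2$.

(b) If $\beta\le0$, then $(1+\eta)\beta\le\lambda\beta$, and (a) applies. If $\lambda<1+\eta\le2\lambda$, compare the three terms of $K_2$ with those of $\lambda\beta D$:
$$l\le\frac{\lambda l}{1+\eta-\lambda},\qquad\frac{(1+\eta)\alpha^2}\eta\le\frac{4\lambda\alpha^2}\eta,\qquad-\frac{(1+\eta)m}{\lambda+m}\le-\frac{\lambda m}{\lambda+m}.$$

(c) Take $T=1$, zero initial points, $h_1(y)=\frac m2\|y\|^2$, $l=m$, $\Omega_1=\mathbb R^d$ and $\|v_1\|=1$. The algorithm chooses $y_1=\tilde v_1=0$, so
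$$\mathrm{cost}(ALG)=\frac m2,\qquad\mathrm{cost}(OPT)=\frac m{2(m+1)},\qquad D=\frac12.$$
As $m\to\infty$, the condition $(1-\alpha^2)\lambda+m>0$ holds and $\rho\to1$. Thus
$$K_1\,\mathrm{cost}(OPT)+\lambda\beta D=\frac\lambda{1+\eta-\lambda}\cdot\frac m2+O(1).$$
In both cases of (c) we have $\lambda/(1+\eta-\lambda)<1$, so this is smaller than $m/2$ for large $m$. ∎

**Examples.** In the instance above, take $\alpha=\lambda=1$, $\eta=2$ and $m=l=10$. The algorithm pays $5$, while the printed bound equals $50/11$.

To see that the condition $(1-\alpha^2)\lambda+m>0$ cannot be omitted, take $d=p=\lambda=1$, $C_1=3$, $h_t(y)=y^2/2$, $y_0=0$, $v=(1,0,0,\dots)$ and $\Omega_t=\{v_t\}$. Then $D=0$, and the zero trajectory shows that $\mathrm{cost}(OPT)\le\frac12$. The algorithm plays $y_t=\frac12(3/2)^{t-1}$, so its cost is unbounded as $T$ grows.
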